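\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\XR}{\mathcal X_{\mathrm{RSI}}}

\title{\LARGE \bf
Polylogarithmic Observer Accuracy Suffices for Near-Maximal Safe Control of Sparsely Coupled Linear Multi-Agent Systems with Small Disturbances
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In observer-based safe control, every agent acts on its own estimate of the remote states. This paper studies how accurate these estimates must be to retain the maximal safe invariant set of a centralized controller, scaled by $1-\varepsilon$. We consider $N$ discrete-time linear agents on an arbitrary connected graph. The dynamics and the polytopic constraints are bounded, sparse and local, and the system is uniformly stabilizable. For disturbances that are absent or small relative to $\varepsilon$, we construct a memoryless nonlinear feedback that uses $O(\log N)$ hops and tolerates arbitrary estimation errors of size $(\log N)^{-c}$. The exponent $c$ depends only on $\varepsilon$ and the model bounds. The key step shows that every normalized sparse system of linear inequalities on a cube has, at fixed accuracy, a solution map with a polylogarithmic Lipschitz constant in the infinity norm. Conversely, under worst-case errors, some undisturbed systems require $\Omega(\log N)$ hops and errors $O(1/\log N)$. The restriction on the disturbances cannot be removed. If disturbances of fixed size are allowed and $\varepsilon$ is a small constant, the error that every system tolerates is $N^{-1/2}$, up to logarithmic factors.
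\end{abstract}

\section{Introduction}

Agents that share safety constraints must coordinate their inputs, and the right input for one agent may depend on states many hops away. When those states are estimated over a network, different agents hold different estimates of them. Each agent may then select its part of a safe joint input while the parts fail to fit together.

Distributed $k$-hop observers were developed in \cite{Gasparri,Zaccherini} to supply remote states to local controllers. Recently, Liu, Yan, Tian and Zhong \cite{Liu} combined such observers with robust safe invariant (RSI) sets. They identified the passage of estimation errors through the controller gains as the central difficulty. Their analysis aggregates $\eta$ remote errors of size $e$ into a bound of order $e\sqrt\eta$, and leads to sufficient linear matrix inequalities for linear gains and ellipsoidal sets. It does not determine how much of the maximal safe set can be retained, or how fast the accuracy must improve as the network grows.

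For a single decision maker, invariant-set and tube methods \cite{Blanchini,Mayne} absorb estimation errors in a proportional margin. Structured invariance-inducing policies were computed in \cite{Sadraddini}. With individual estimates, however, one needs a safe feedback with a small Lipschitz constant in the infinity norm. Hoffman's bound \cite{Hoffman} depends on a condition number that sparsity does not control. The exponential decay of sensitivity in \cite{Shin} requires a constraint qualification and second-order conditions, and the decay must outpace the growth of the graph to be summable. Lipschitz continuous algorithms \cite{Kumabe,LiuYoshida} treat $\ell_1$ perturbations of objective weights in particular problems. Gaussian smoothing \cite{Duchi} applies in general, but gives a gain of order $\sqrt{N\log N}$. First-order methods for $m$ inequalities \cite{Arora,Sherman} take order $\log m$ iterations, and multiplying their per-iteration sensitivity bounds gives a power of $m$. We know of no earlier subpolynomial bound for general sparse systems.

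This paper gives a polylogarithmic bound and determines its limits. All results concern the bounded, sparse and uniformly stabilizable systems of Assumption~\ref{as:regular}. The contributions are the following.

\begin{enumerate}
\item We construct a local approximate solver for any normalized sparse system of $m$ linear inequalities on a cube. Its Lipschitz constant is at most $(1+\log m)^K$, where $K$ depends only on the accuracy and the sparsity (Theorem~\ref{thm:solver}).

\item For small disturbances, we construct a memoryless $O(\log N)$-hop feedback and an RSI set that contains the maximal safe set scaled by $1-\varepsilon$. The set is invariant under all estimation errors of size $(\log N)^{-c}$ (Theorem~\ref{thm:main}). In the worst case, the order of the range is optimal and the accuracy is optimal up to the value of $c$ (Theorem~\ref{thm:log}).

\item For disturbances of fixed size and small fixed $\varepsilon$, we show that the worst-case tolerable error is $N^{-1/2}$ up to logarithmic factors (Theorems~\ref{thm:baseline} and~\ref{thm:sqrt}).
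\end{enumerate}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

Throughout, $\|\cdot\|$ is the \emph{infinity} norm or its induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $\ell_1$ and Euclidean norms. Vector inequalities are entrywise, $\mathbf 1$ is the vector of ones, and $\log$ is the natural logarithm. The map $\sat_R$ clips each entry to $[-R,R]$, and $\sat:=\sat_1$. We set $\sign(0):=1$.

\subsection{Graph-Theoretic Preliminaries}

The agents are the nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=N\ge3$ and graph distance $d(i,j)$. The $k$-hop neighborhood of agent $i$ is
\[
\mathcal B_i(k):=\{j\in\mathcal V\mid d(i,j)\le k\}.
\]

\subsection{Interconnected Multi-Agent System}

Agent $i$ has state $x_i\in\mathbb R^{n_x}$ and input $u_i\in\mathbb R^{n_u}$. The stacked variables obey
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),
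\label{eq:dyn}
\end{equation}
where $w(t)$ lies in a compact convex set $\mathcal W\ni0$. After scaling, the input set and the safe set are
\[
\mathcal U:=\{u\mid\|u\|\le1\},\qquad
\mathcal X:=\{x\mid Cx\le\mathbf 1\},
\]
where $C$ has no zero row. To compare networks of different sizes, we collect the model bounds in one constant.

\begin{assumption}
\label{as:regular}
For an integer $\Gamma\ge2$, the following hold.

1. The numbers $n_x,n_u,\|A\|,\|B\|,\|C\|$ are at most $\Gamma$, and $\|x\|\le\Gamma$ on $\mathcal X$.

2. Every row and column of $A$, $B$ and $C$ has at most $\Gamma$ nonzero entries. Agents that appear in the same row of \eqref{eq:dyn} or of $Cx\le\mathbf 1$ are at most $\Gamma$ hops apart.

3. Some matrix $F$ with $\|F\|\le\Gamma$ satisfies $\|(A+BF)^t\|\le\Gamma(1-1/\Gamma)^t$ for all $t\ge0$.
\end{assumption}

In \cite{Liu}, $A$ and $B$ are block diagonal, $\mathcal W=\{0\}$, and $\mathcal X$ consists of constraints $C_ix_i\le\mathbf 1$ and $|d_i(x_i-x_p)|\le b_p^i$. Suppose that these data come from a finite list, with stabilizable agents and bounded individual safe sets, and that the relative constraints have a fixed range on a graph of bounded degree. Then Assumption~\ref{as:regular} holds with $\Gamma$ independent of $N$.

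A set $\Omega\subseteq\mathcal X$ is \emph{controlled invariant for} $\mathcal W$ if every $x\in\Omega$ admits $u\in\mathcal U$ with $Ax+Bu+\mathcal W\subseteq\Omega$. Unions, convex hulls and closures preserve this property. Hence there is a largest such set $\mathcal X^\star(\mathcal W)$, which is compact and convex. We assume that it is nonempty. It consists of the states that a centralized controller with exact information can keep safe.

\subsection{Observer System}

As in the safety analysis of \cite{Liu}, an observer enters only through a bound on its error.

\begin{definition}
\label{def:obs}
A \emph{$(k,e)$-observation} gives each agent $i$, at each time $t$, a vector $\hat\chi_i(t)=(\hat x_j^i(t))_{j\in\mathcal B_i(k)}$ with
\[
\|\hat x_j^i(t)-x_j(t)\|\le e,
\]
and with $\hat x_j^i(t)=x_j(t)$ for $j\in\mathcal B_i(1)$. The errors are otherwise arbitrary and may differ between agents.
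\end{definition}

\subsection{Control System}

A \emph{distributed controller} consists of Borel maps
\[
u_i(t)=\kappa_{i,t}\bigl(\hat\chi_i(0),\ldots,\hat\chi_i(t)\bigr)\in[-1,1]^{n_u},
\]
which may be designed from the whole model. It is \emph{memoryless} if $u_i(t)=\kappa_i(\hat\chi_i(t))$. Our constructions are memoryless, and our lower bounds hold for all distributed controllers.

\subsection{Problem Formulation}

Let $\varepsilon\in(0,1)$. The pair $(k,e)$ is \emph{$\varepsilon$-safe} if some distributed controller ensures $x(t)\in\mathcal X$ for all $t\ge0$, for every $x(0)\in(1-\varepsilon)\mathcal X^\star(\mathcal W)$, every disturbance sequence in $(1-\varepsilon)\mathcal W$, and every $(k,e)$-observation.

\begin{problem}
\label{problem}
For fixed $\varepsilon$ and $\Gamma$, determine how $k$ and $e$ must scale with $N$ for $(k,e)$ to be $\varepsilon$-safe for every system satisfying Assumption~\ref{as:regular}.
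\end{problem}

\section{DISTRIBUTED CONSTRAINT SOLVER AND ERROR ANALYSIS}
\label{sec:solver}

A safe input will be obtained from linear inequalities whose right-hand side depends on the state. This section solves such inequalities in a way that amplifies errors in the right-hand side only mildly.

\subsection{Constraint Information Structure}

Consider
\begin{equation}
Qz\le b,\qquad \|z\|\le1,
\label{eq:lp}
\end{equation}
where $Q$ has finitely or countably many rows $r$ and columns $v$. We assume that $\|Q\|\le1$, that no row is zero, and that every row and column has at most $\Delta\ge2$ nonzero entries. Variables with a zero column are set to zero and ignored. Two rows are \emph{adjacent} if they contain a common variable, which defines a distance between rows.

\begin{definition}
\label{def:ops}
For $Q_{rv}\ne0$, let
\[
P_{rv}:=\frac{|Q_{rv}|}{\sum_{v'}|Q_{rv'}|},\qquad
s_{rv}:=\frac{Q_{rv}}{P_{rv}}\in[-1,1].
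\]
Sums below run over such pairs. For a bounded vector $h$ indexed by the rows, define
\begin{align*}
Y_v(h)&:=\textstyle\sum_rP_{rv}\exp(h_r),\\
\phi_{rv}(h)&:=P_{rv}\exp(h_r)/Y_v(h),\\
g_v(h)&:=\textstyle\sum_r\phi_{rv}(h)s_{rv},\\
(Th)_r&:=\textstyle\sum_vP_{rv}\log\bigl(Y_v(h)/P_{rv}\bigr).
\end{align*}
\end{definition}

Here $h_r$ is the priority of constraint $r$. The probability vector $\phi_{\cdot v}$ weighs the constraints that contain $z_v$, and $g_v$ is their net pressure on $z_v$. The next lemma lists the properties that we need.

\begin{lemma}
\label{lem:ops}
For all bounded $h$ and $h'$,

\textbf{a)} $\|Th-Th'\|\le\|h-h'\|$ and $0\le T0\le(2\log\Delta)\mathbf 1$;

\textbf{b)} $\|g(h)-g(h')\|\le\|h-h'\|$;

\textbf{c)} $h_r-(Th)_r=\sum_vP_{rv}\log\phi_{rv}(h)\le0$.
\end{lemma}

This and all later proofs are given in the Appendix.

\subsection{Distributed Iteration}

Fix an accuracy $\delta\in(0,1)$ and a size parameter $m\ge3$. Set
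\begin{gather*}
\alpha:=\frac\delta7,\qquad
\theta:=\frac1{\log m},\qquad
K:=\Bigl\lceil\frac{1+2\log\Delta}{\alpha^2}\Bigr\rceil,\\
J:=\Bigl\lceil\frac1\theta\log_2\frac{2\alpha K+2\log\Delta}{\alpha^2}\Bigr\rceil,
\qquad \rho:=K(J+1).
\end{gather*}
Thus $K$ is independent of $m$, and $\rho\le c_0\log m$ for a constant $c_0=c_0(\delta,\Delta)$. Let $\Phi(S)$ be the result of $J$ iterations of
\begin{equation}
h\mapsto\frac{S+Th}{1+\theta}
\label{eq:inner}
\end{equation}
from $h=0$. Starting with $S^0=0$, compute
\begin{equation}
\begin{aligned}
h^\ell&=\Phi(S^\ell),\qquad
z^\ell=-\sat\bigl(g(h^\ell)/\alpha\bigr),\\
S^{\ell+1}&=S^\ell+\alpha(Qz^\ell-b),
\end{aligned}
\label{eq:outer}
\end{equation}
and return $Z(b):=\frac1K\sum_{\ell=0}^{K-1}z^\ell$.

The vector $S^\ell$ accumulates constraint violations, and \eqref{eq:inner} turns them into priorities. One outer round may change the priorities by order $\log m$. The following inequality nevertheless controls its effect.

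\begin{lemma}
\label{lem:descent}
Let $Q$ have finitely many rows, and put
\[
D(h):=(1+\theta)h-Th,\quad
\Psi(h):=\theta\log\textstyle\sum_r\exp(h_r).
\]
Given $h$ and $h'$, let $y_r:=\exp(h'_r)/\sum_{r'}\exp(h'_{r'})$ and $p_v:=\sum_ry_rP_{rv}$. Then
\begin{equation}
\begin{aligned}
\Psi(h')-\Psi(h)\le{}&y^\top\bigl(D(h')-D(h)\bigr)\\
&-\tfrac12\textstyle\sum_vp_v\bigl(g_v(h')-g_v(h)\bigr)^2.
\end{aligned}
\label{eq:descent}
\end{equation}
\end{lemma}

The negative term compensates for choosing $z^\ell$ from the old pressures instead of the new ones.

\subsection{Accuracy and Error Bound}

The two lemmas yield the main technical result.

\begin{theorem}
\label{thm:solver}
Consider \eqref{eq:lp} under the stated conditions on $Q$. Suppose that at most $m$ rows lie within distance $\rho$ of any given row, as is the case if $Q$ has at most $m$ rows. Then $\|Z(b)\|\le1$ for all bounded $b$, and the following hold.

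\textbf{a)} If $\|b\|\le1$ and \eqref{eq:lp} is feasible, then $QZ(b)\le b+\delta\mathbf 1$.

\textbf{b)} For all bounded $b$ and $b'$,
\[
\|Z(b)-Z(b')\|\le(1+\log m)^K\|b-b'\|.
\]

\textbf{c)} If $Q_{rv}\ne0$, then $Z_v(b)$ is determined by the rows of $Q$ and $b$ within distance $\rho$ of $r$.
\end{theorem}

No condition number or strict feasibility enters Theorem~\ref{thm:solver}. Information travels a distance of order $\log m$ only through the contraction \eqref{eq:inner}, in which errors add. Errors multiply only across the $K$ outer rounds.

\begin{remark}
The scheme is a multiplicative-weights method \cite{Arora} with a different regularizer. The entropy of the row weights receives the small coefficient $\theta$. The main term is the conditional entropy of a row given a variable, whose range is only $\log\Delta$. The link between conditional entropy and nonexpansive soft Bellman operators comes from regularized Markov decision processes \cite{Neu}. Here it is applied to general signed inequalities to control sensitivity.
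\end{remark}

\section{COMMUNICATION-AWARE SAFE CONTROLLER DESIGN}
\label{sec:control}

Theorem~\ref{thm:solver} satisfies inequalities approximately, whereas safety must hold exactly and for all time. This section closes the gap with a contractive set. Given $\varepsilon\in(0,1)$, let
\[
\lambda:=1-\frac{\varepsilon}{5\Gamma^4},\qquad
\mu:=\frac{\varepsilon}{100\Gamma^7}.
\]

\subsection{Overall RSI Set}

We use the maximal $\lambda$-contractive set \cite{Blanchini}, described by its trajectories.

\begin{definition}
\label{def:rsi}
The set $\XR$ consists of all $x$ for which there are sequences $\xi(t)\in\mathcal X$ and $\upsilon(t)\in\mathcal U$, $t\ge0$, with
\begin{equation}
\xi(0)=x,\qquad \lambda\xi(t+1)=A\xi(t)+B\upsilon(t).
\label{eq:plan}
\end{equation}
\end{definition}

This set is convex, contains the origin, and lies in $\mathcal X$. The following tube argument shows that an approximate trajectory certifies approximate membership.

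\begin{lemma}
\label{lem:repair}
Under Assumption~\ref{as:regular}, let $\nu\ge0$. Suppose that $\|x-\xi(0)\|\le\nu$ and that, for all $t\ge0$,
\begin{gather*}
\|\lambda\xi(t+1)-A\xi(t)-B\upsilon(t)\|\le\nu,\\
C\xi(t)\le(1+\nu)\mathbf 1,\qquad \upsilon(t)\in\mathcal U.
\end{gather*}
Then $x\in(1+5\Gamma^3\nu)\XR$.
\end{lemma}

\subsection{Controller Synthesis under Small Disturbances}

The feedback applies the solver to the trajectory conditions.

\begin{definition}
\label{def:feedback}
Given $x$, put $\xi(0)=x$ and consider
\begin{align*}
\pm\bigl(\lambda\xi(t+1)-A\xi(t)-B\upsilon(t)\bigr)&\le0,&&t\ge0,\\
C\xi(t)&\le\mathbf 1,&&t\ge1,
\end{align*}
in the variables $z=(\upsilon(t),\xi(t+1)/\Gamma)_{t\ge0}$. Divide all rows by $2\Gamma^2$ and write the result as $Qz\le b(x)$. For $\eta\ge3$, run \eqref{eq:outer} with
\[
\Delta=4\Gamma,\qquad \delta=\frac{\mu}{2\Gamma^2},\qquad m=\eta^{c_1},
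\]
where $c_1=c_1(\varepsilon,\Gamma)$ is fixed in \eqref{eq:c1}. The feedback $\kappa(x)$ is the block $\upsilon(0)$ of $Z(b(x))$.
\end{definition}

Although the horizon is infinite, Theorem~\ref{thm:solver}c) makes each $\kappa_i$ a finite computation. Agent $i$ performs it on its own estimates.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:regular}, for every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\Gamma)$ with the following property. Let $\eta\ge3$ and $k\ge c\log\eta$ satisfy $|\mathcal B_i(k)|\le\eta$ for all $i$. Then:

\textbf{a)} $(1-\varepsilon)\mathcal X^\star(\{0\})\subseteq\XR\subseteq\mathcal X$.

\textbf{b)} The map $\kappa$ takes values in $\mathcal U$ and has Lipschitz constant at most $L:=(1+c_1\log\eta)^K$. Its block $\kappa_i$ depends only on the states in $\mathcal B_i(k)$.

\textbf{c)} Let $e\le(\log\eta)^{-c}$ and $\|w(t)\|\le\mu/2$. Under $u_i(t)=\kappa_i(\hat\chi_i(t))$ and any $(k,e)$-observation, $x(0)\in\XR$ implies $x(t)\in\XR$ and $u(t)\in\mathcal U$ for all $t\ge0$.

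In particular, if $\|w\|\le\mu/2$ on $\mathcal W$, then on every graph
\[
k=\lceil c\log N\rceil,\qquad e=(\log N)^{-c}
\]
is $\varepsilon$-safe.
\end{theorem}

Theorem~\ref{thm:main} separates the two designs. The controller and the RSI set do not depend on the observer, which only has to meet one accuracy specification.

\begin{remark}
The specification is a hypothesis on the observer. It is met, for example, by $k$ relay exchanges per sampling interval if each relay adds an error of at most $e/k$. We do not claim that the observer of \cite{Liu} meets it with one update per interval. Moreover, $K=O(\varepsilon^{-2})$ with a large constant depending on $\Gamma$. The theorem is therefore a scaling law in $N$, and its constants are not intended for implementation.
\end{remark}

\subsection{Disturbances of Arbitrary Size}

For comparison, the next theorem records what tubes \cite{Mayne} and Gaussian smoothing \cite{Duchi} give for any $\mathcal W$. Its proof is standard.

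\begin{theorem}
\label{thm:baseline}
Under Assumption~\ref{as:regular}, let $\varepsilon\in(0,1)$ and let $k$ be the diameter of $\mathcal G$.

\textbf{a)} If all agents share one estimate of $x(t)$ with error at most $\varepsilon/(2\Gamma^4)$, then a memoryless feedback keeps every state in $(1-\varepsilon)\mathcal X^\star(\mathcal W)$ safe under disturbances in $(1-\varepsilon)\mathcal W$.

\textbf{b)} There is $c'=c'(\varepsilon,\Gamma)>0$ such that $(k,c'/\sqrt{N\log N})$ is $\varepsilon$-safe.
\end{theorem}

By part a), any need for accuracy that grows with $N$ is caused by disagreement between the estimates.

\section{CASE STUDIES}
\label{sec:cases}

Two analytical case studies show that the bounds of Section~\ref{sec:control} have the right order. Both use estimation errors only at $t=0$. They remain valid if every agent receives full information from $t=1$ on.

\subsection{An Undisturbed Network}

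In the first family, neighboring agents share the capacity of a link, and the links form a graph without short cycles. Such graphs are a standard source of lower bounds on range \cite{Kuhn,Floreen}. A slowly varying demand makes them a source of lower bounds on accuracy as well.

\begin{theorem}
\label{thm:log}
There is an absolute constant $c_2>0$ such that, for every $\varepsilon\in(0,1)$, some $\Gamma$ has the following property. For all sufficiently large $N$, there is a system satisfying Assumption~\ref{as:regular}, with $\mathcal W=\{0\}$, for which $(k,e)$ is $\varepsilon$-safe only if
\[
k>c_2\log N\qquad\text{and}\qquad e<\frac1{c_2\log N}.
\]
Its agents are dynamically decoupled, with $n_x=5$ and $n_u=3$. Its graph has maximum degree $3$, and its coupling constraints have the form $|d_i(x_i-x_p)|\le b_p^i$ between neighbors.
\end{theorem}

Since $\varepsilon$ may be close to $1$, a fixed accuracy guarantees no fixed multiple of the maximal safe set, even with unlimited range.

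\subsection{A Network with Persistent Disturbances}

A disturbance acts after the input has been chosen. It can therefore select one of exponentially many inequalities that the input must satisfy. In the second family, the disturbance also carries a locally checkable proof that its selection is legitimate. This lets sparse constraints enforce a dense relation between states and inputs.

\begin{theorem}
\label{thm:sqrt}
There are absolute constants $\Gamma_0,\varepsilon_0,c_3>0$ with the following property. For all sufficiently large $N$, there is a system satisfying Assumption~\ref{as:regular} with $\Gamma=\Gamma_0$ such that, for every $\varepsilon\le\varepsilon_0$ and every $k$, the pair $(k,e)$ is $\varepsilon$-safe only if
\[
e<\frac{(\log N)^{c_3}}{\sqrt N}.
\]
Its agents are dynamically decoupled, its graph has bounded degree, and $\mathcal W$ is a box contained in the unit cube.
\end{theorem}

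Table~\ref{tab:summary} collects the resulting answer to the accuracy part of Problem~\ref{problem}. A square-root dependence on the number of observed agents, as in \cite{Liu}, is avoidable without disturbances and unavoidable with them.

\begin{table}[t]
\centering
\caption{Error tolerated by every system, for fixed small $\varepsilon$ and fixed large $\Gamma$.}
\label{tab:summary}
\begin{tabular}{c c c}
\hline
Disturbances & Shared estimate & Individual estimates\\
\hline
$\|w\|\le\mu/2$ & constant & $(\log N)^{-\Theta(1)}$\\
arbitrary $\mathcal W$ & constant & $N^{-1/2+o(1)}$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}

This paper quantified the observer accuracy needed for near-maximal safe control of bounded, sparse and uniformly stabilizable linear multi-agent systems. For a small fixed loss and worst-case errors, $\Theta(\log\log N)$ correct bits per estimated coordinate are needed and suffice when disturbances are small. With disturbances of fixed size, the number is $(\frac12+o(1))\log_2N$. The exact power of $\log N$ in the first case remains open, as does the case in which an agent enters an unbounded number of constraints.

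\section*{APPENDIX}

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:ops}.}}
The map $T$ is order preserving. Since $\sum_vP_{rv}=1$, it satisfies $T(h+a\mathbf 1)=Th+a\mathbf 1$ for $a\in\mathbb R$. These two properties imply that it is nonexpansive. Since $P_{rv}\le Y_v(0)\le\Delta$,
\[
0\le(T0)_r\le\log\Delta-\textstyle\sum_vP_{rv}\log P_{rv}\le2\log\Delta.
\]
This proves a). Next, $\partial g_v/\partial h_r=\phi_{rv}(s_{rv}-g_v)$. The sum $\sum_r\phi_{rv}|s_{rv}-g_v|$ is at most the standard deviation of a random variable in $[-1,1]$, hence at most $1$. This proves b). For c), multiply $\log\phi_{rv}=h_r-\log(Y_v/P_{rv})$ by $P_{rv}$, sum over $v$, and use $\phi_{rv}\le1$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:descent}.}}
By definition,
\begin{equation}
y_rP_{rv}=p_v\phi_{rv}(h'),\qquad \textstyle\sum_vp_v=1.
\label{eq:bayes}
\end{equation}
Lemma~\ref{lem:ops}c) therefore gives
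\begin{align*}
y^\top\bigl(D(h')-D(h)\bigr)={}&\theta y^\top(h'-h)\\
&+\sum_vp_v\sum_r\phi_{rv}(h')\log\frac{\phi_{rv}(h')}{\phi_{rv}(h)}.
\end{align*}
The function $\Psi$ is convex with $\nabla\Psi(h')=\theta y$, so the first term is at least $\Psi(h')-\Psi(h)$. By Pinsker's inequality, the inner sum is at least $\frac12\|\phi_{\cdot v}(h')-\phi_{\cdot v}(h)\|_1^2$. Since $|s_{rv}|\le1$, this is at least $\frac12(g_v(h')-g_v(h))^2$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:solver}.}}
The bound $\|Z(b)\|\le1$ follows from \eqref{eq:outer}.

\emph{Sensitivity.} By Lemma~\ref{lem:ops}a) and induction over the iterations of \eqref{eq:inner}, $\|\Phi(S)-\Phi(S')\|\le\|S-S'\|/\theta$. Run \eqref{eq:outer} on $b$ and on $b'$, and let $a_\ell$ be the distance between the two values of $S^\ell$. By Lemma~\ref{lem:ops}b), the two values of $z^\ell$ differ by at most $a_\ell/(\alpha\theta)$. Hence
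\[
a_{\ell+1}\le(1+1/\theta)a_\ell+\alpha\|b-b'\|,\qquad a_0=0.
\]
It follows that $a_\ell\le\alpha\theta\bigl((1+1/\theta)^\ell-1\bigr)\|b-b'\|$. Dividing by $\alpha\theta$ and averaging over $\ell<K$ proves b).

\emph{Locality.} The value $(Th)_r$ uses only $r$ and its adjacent rows. The same holds for $g_v(h)$ when $Q_{rv}\neq0$. By induction, $S_r^\ell$ is determined by the rows within distance $\ell(J+1)$ of $r$, and $z_v^\ell$ by those within distance $(\ell+1)(J+1)$. This proves c).

\emph{Accuracy.} Fix a row $r_0$. By c), deleting all rows at distance greater than $\rho$ from $r_0$ does not change $(QZ(b))_{r_0}$. It also preserves feasibility and the conditions on $Q$. We may thus assume that $Q$ has at most $m$ rows. Let $z^\star$ solve \eqref{eq:lp}, and put $h^K:=\Phi(S^K)$.

The map \eqref{eq:inner} is a contraction with factor $(1+\theta)^{-1}\le2^{-\theta}$, since $\theta\le1$. Also $\|S^\ell\|\le2\alpha K$ for $\ell\le K$. Comparing the $J$th and $(J+1)$st iterates gives
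\begin{equation}
\|D(h^\ell)-S^\ell\|\le2^{-\theta J}\|S^\ell+T0\|\le\alpha^2.
\label{eq:residual}
\end{equation}
Since $Qz^\star\le b$, it follows that
\[
D(h^{\ell+1})-D(h^\ell)\le\alpha Q(z^\ell-z^\star)+2\alpha^2\mathbf 1.
\]
Apply Lemma~\ref{lem:descent} with $h=h^\ell$ and $h'=h^{\ell+1}$. Write $g_v=g_v(h)$ and $g'_v=g_v(h')$. By \eqref{eq:bayes},
\[
y^\top Q(z^\ell-z^\star)=\textstyle\sum_vp_vg'_v(z_v^\ell-z_v^\star).
\]
The choice of $z^\ell$ gives
\[
g_v(z^\ell_v-z_v^\star)\le|g_v|-g_v\sat(g_v/\alpha)\le\alpha/4.
\]
Moreover, $(g'_v-g_v)(z_v^\ell-z_v^\star)\le2|g'_v-g_v|$. Using $2\alpha a-a^2/2\le2\alpha^2$ with $a=|g_v'-g_v|$ in \eqref{eq:descent}, we obtain
\begin{equation}
\Psi(h^{\ell+1})-\Psi(h^\ell)\le\tfrac14\alpha^2+2\alpha^2+2\alpha^2\le5\alpha^2.
\label{eq:step}
\end{equation}

For $S=0$, Lemma~\ref{lem:ops}a) shows that \eqref{eq:inner} preserves the ball $\|h\|\le2\theta^{-1}\log\Delta$. Thus
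\[
\Psi(h^0)\le\theta\log m+2\log\Delta\le\alpha^2K.
\]
Lemma~\ref{lem:ops}c) gives $D(h)_r\le\theta h_r\le\Psi(h)$. With \eqref{eq:residual} and \eqref{eq:step}, this yields
\[
S^K_{r_0}\le\Psi(h^K)+\alpha^2\le7\alpha^2K.
\]
Finally, $QZ(b)-b=S^K/(\alpha K)$ and $7\alpha=\delta$, which proves a).
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:repair}.}}
Let $\varrho(t):=\lambda\xi(t+1)-A\xi(t)-B\upsilon(t)$, and define
\[
\zeta(0)=x-\xi(0),\quad
\lambda\zeta(t+1)=(A+BF)\zeta(t)-\varrho(t).
\]
Then $(\xi+\zeta,\upsilon+F\zeta)$ satisfies \eqref{eq:plan}. Put $q:=1-1/(2\Gamma)$. Since $\lambda\ge q$ and $q^2\ge1-1/\Gamma$, one has $\|\lambda^{-t}(A+BF)^t\|\le\Gamma q^t$. Hence
\[
\|\zeta(t)\|\le\frac{\nu\Gamma}{\lambda}\sum_{s=0}^tq^s\le4\Gamma^2\nu.
\]
Consequently, $C(\xi+\zeta)\le(1+5\Gamma^3\nu)\mathbf 1$ and $\|\upsilon+F\zeta\|\le1+5\Gamma^3\nu$ at all times. Divide both sequences by $1+5\Gamma^3\nu$.
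\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
\emph{Part a).} A state $x\in\mathcal X^\star(\{0\})$ has a safe undisturbed trajectory with inputs in $\mathcal U$. That trajectory satisfies the hypotheses of Lemma~\ref{lem:repair} with $\nu=(1-\lambda)\Gamma=\varepsilon/(5\Gamma^3)$. Hence $x\in(1+\varepsilon)\XR$, and $(1-\varepsilon)x\in\XR$.

\emph{Part b).} Before division by $2\Gamma^2$, each row in Definition~\ref{def:feedback} has $\ell_1$ norm at most $\Gamma^2+2\Gamma\le2\Gamma^2$. Rows are nonzero and have at most $2\Gamma+1$ nonzero entries. Columns have at most $3\Gamma+2\le4\Gamma$. Thus $Q$ satisfies the conditions of Section~\ref{sec:solver}. Furthermore, $\|b(x)-b(x')\|\le\|x-x'\|$, and $\|b(x)\|\le1$ for $x\in\mathcal X$.

Assign each row to one agent that appears in it. For each time index, an agent receives at most $2\Gamma+\Gamma^2\le2\Gamma^2$ rows. Adjacent rows have agents at most $2\Gamma$ hops apart and time indices at most $1$ apart. If $k\ge2\Gamma(\rho+1)$, then at most $2\Gamma^2(2\rho+1)\eta$ rows lie within distance $\rho$ of a given row. Choose $c_1\ge2$ so that
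\begin{equation}
2\Gamma^2(2c_0c_1+1)\le3^{c_1-2}.
\label{eq:c1}
\end{equation}
Since $\rho\le c_0c_1\log\eta\le c_0c_1\eta$, this number of rows is at most $3^{c_1-2}\eta^2\le m$. The condition $k\ge2\Gamma(\rho+1)$ holds when $c$ is large enough. Theorem~\ref{thm:solver} now gives $\kappa(x)\in\mathcal U$ and the Lipschitz bound. It also shows that $\kappa_i$ uses only states within $2\Gamma(\rho+1)\le k$ hops of $i$.

\emph{Part c).} Since $\log\eta\ge\log3>1$, we may increase $c$, independently of $\eta$, so that $\Gamma L(\log\eta)^{-c}\le\mu/2$. Let $x\in\XR$. Extend the estimates of agent $i$ by the true states outside $\mathcal B_i(k)$. Part b) gives $\|u_i-\kappa_i(x)\|\le Le$ for every $i$. The successor $x^+$ therefore satisfies
\[
\|x^+-Ax-B\kappa(x)\|\le\Gamma Le+\mu/2\le\mu.
\]
By Definition~\ref{def:rsi}, system \eqref{eq:lp} with $b=b(x)$ is feasible. By Theorem~\ref{thm:solver}a), $Z(b(x))$ encodes sequences $\xi$ and $\upsilon$ with $\upsilon(0)=\kappa(x)$ and $\upsilon(t)\in\mathcal U$. Their residuals in \eqref{eq:plan} are at most $\mu$, and $C\xi(t)\le(1+\mu)\mathbf 1$ for $t\ge1$. In particular,
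\[
\|x^+/\lambda-\xi(1)\|\le2\mu/\lambda\le4\mu.
\]
Apply Lemma~\ref{lem:repair} to $x^+/\lambda$ and the shifted sequences, with $\nu=4\mu$. Since $20\Gamma^3\mu=1-\lambda$,
\[
x^+\in\lambda(2-\lambda)\XR\subseteq\XR.
\]
Induction on $t$ proves c). The last claim follows by taking $\eta=N$, because $\mathcal X^\star(\mathcal W)\subseteq\mathcal X^\star(\{0\})$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:baseline}.}}
Let $\mathcal T$ be the compact convex set of sums $\sum_{t\ge0}(A+BF)^tp_t$ with $\|p_t\|\le\Gamma^{-3}$. Its elements have norm at most $1/\Gamma$, so $\mathcal T\subseteq\mathcal X$ and $F\mathcal T\subseteq\mathcal U$. It is invariant under $u=Fx$ for disturbances of norm at most $\Gamma^{-3}$. Hence
\[
\Omega:=(1-\varepsilon)\mathcal X^\star(\mathcal W)+\varepsilon\mathcal T
\]
contains $(1-\varepsilon)\mathcal X^\star(\mathcal W)$ and is controlled invariant for $(1-\varepsilon)\mathcal W+\{p\mid\|p\|\le\nu\}$, where $\nu:=\varepsilon\Gamma^{-3}$.

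For each $y$, choose a nearest point $\pi(y)\in\Omega$ and an input $\kappa^0(y)$ that realizes this invariance at $\pi(y)$. The admissible pairs form a compact-valued correspondence with closed graph, so the choice can be made Borel. For $x\in\Omega$,
\[
\|Ax-A\pi(y)\|\le2\Gamma\|x-y\|.
\]
Applying $\kappa^0$ to the shared estimate proves a).

For b), let $g$ be a standard Gaussian vector, so that $\mathbb E\|g\|\le\sqrt{2\log(2\Gamma N)}$. Put
\[
\bar\kappa(x):=\mathbb E\,\kappa^0(x+\sigma g),\qquad
\sigma:=\frac{\nu}{4\Gamma\sqrt{2\log(2\Gamma N)}}.
\]
By convexity, $\bar\kappa$ keeps $\Omega$ invariant under disturbances in $(1-\varepsilon)\mathcal W$ and a further perturbation of norm $\nu/2$. By Pinsker's inequality for Gaussian shifts,
\[
\|\bar\kappa(x)-\bar\kappa(x')\|\le\frac{\|x-x'\|_2}{\sigma}\le\frac{\sqrt{\Gamma N}}{\sigma}\|x-x'\|.
\]
It therefore suffices that $\Gamma\sqrt{\Gamma N}\,e/\sigma\le\nu/2$.
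\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:log}.}}
\emph{The system.} Put $\gamma:=1-\varepsilon$, $\beta:=\gamma/7$ and $D:=\lceil c_2\log N\rceil$, with $N$ so large that $D\ge1/\beta$. By \cite{Erdos}, there is a $3$-regular graph of girth at least $4D+4$ with $2^{O(D)}$ vertices. Let $\mathcal H$ be a component of its bipartite double cover, which satisfies the same bounds. Give its two sides the signs $\sigma_v=\pm1$. By K\H{o}nig's theorem, its edges $p$ have a proper coloring $c(p)\in\{1,2,3\}$.

The agents are the vertices and the edges of $\mathcal H$, and $\mathcal G$ joins each edge to its two endpoints. For small $c_2$, there are at most $N$ of them. Attach a path of further agents to one edge agent to reach $N$. Set $\sigma_i=0$ for all agents other than vertices. Agent $i$ has state $(s_i,a_i,y_i)\in\mathbb R^3\times\mathbb R\times\mathbb R$ and dynamics
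\[
s_i^+=u_i,\qquad a_i^+=0,\qquad
y_i^+=a_i-\tfrac13\sigma_i\mathbf 1^\top u_i.
\]
The constraints are $\|s_i\|\le1$, $|a_i|\le1$, $-1\le y_i\le\beta$, and
\begin{equation}
|s_{p,c(p)}-s_{v,c(p)}|\le\beta
\label{eq:link}
\end{equation}
for every edge $p$ and each endpoint $v$. Since $A^2=0$, Assumption~\ref{as:regular} holds with $F=0$ and with $\Gamma$ depending only on $\beta$.

\emph{Safe initial states.} Let $\psi(n):=\min\{1,\max\{0,2-n/D\}\}$. For a vertex $o$, let $x^o$ have $a_v=\frac13\psi(d_{\mathcal H}(o,v))$ at each vertex $v$, and all other coordinates zero. We claim that $x^o\in\mathcal X^\star(\{0\})$.

Send a flow $\psi(n)$ along every edge from depth $n-1$ to depth $n$, where depth is the distance from $o$ in $\mathcal H$. For each edge $p$, set coordinate $c(p)$ of the inputs of $p$ and of both endpoints to the signed flow from the positive to the negative endpoint. Set all other input coordinates to zero. Then \eqref{eq:link} holds at $t=1$, and $\sigma_v\mathbf 1^\top u_v$ is the net outflow of $v$.

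A vertex at depth $1\le n\le2D$ has one parent and two children, so
\[
y_v(1)=\tfrac23\bigl(\psi(n)-\psi(n+1)\bigr)\in[0,\beta].
\]
Also $y_o(1)=-2/3$, and all other $y_i(1)$ vanish. The zero input at $t=1$ leads to the origin, which proves the claim.

\emph{Failure.} Suppose that $(k,e)$ is $\varepsilon$-safe and that $k\le D$ or $e\ge1/D$. Let $o(v):=v$ for a vertex $v$, and let $o(p)$ be a fixed endpoint for an edge $p$. For these agents, let $\bar u_i$ be the first input of agent $i$ when its estimates agree with $\gamma x^{o(i)}$.

Fix a vertex $o$ and let $x(0)=\gamma x^o$. For an edge $p$ incident to $o$, the states $x^o$ and $x^{o(p)}$ differ by at most $1/D$. They coincide within $D$ hops of $p$, where both profiles equal $1/3$. Hence there is a $(k,e)$-observation under which $o$ and its three edges apply the inputs $\bar u_i$. The constraint $y_o(1)\le\beta$ and \eqref{eq:link} give
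\[
\frac\gamma3\le\beta+\frac{\sigma_o}3\mathbf 1^\top\bar u_o
\le2\beta+\frac{\sigma_o}3\sum_{p\ni o}\bar u_{p,c(p)}.
\]
The vectors $\bar u_p$ do not depend on $o$, and the endpoints of each edge have opposite signs. Averaging over $o$ yields $\gamma/3\le2\gamma/7$, a contradiction.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:sqrt}.}}
We use two published facts.

(F1) \emph{Expanders} (see \cite{Dinur}). For some $h>0$, there are connected graphs of every size and of uniformly bounded degree in which each set $S$ of at most half the vertices has at least $h|S|$ boundary edges.

(F2) \emph{Proofs of proximity} \cite{Dinur,BenSasson}. For every $\zeta>0$ there are $q$ and $\varrho>0$ with the following property. For each Boolean circuit of size $s$, there is a list of $s(\log s)^{O(1)}$ tests, each reading at most $q$ bits of the input and of an auxiliary string. An accepted input passes all tests for some auxiliary string. An input that differs from every accepted input in more than a fraction $\zeta$ of its bits fails at least a fraction $\varrho$ of the tests, for every auxiliary string.

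All implied constants below are absolute.

\emph{Step 1: a dense family of inequalities.} Put $\delta:=1/100$ and $R:=288/\delta^2$. Let $n$ be a large power of $4$. Let $H$ be the symmetric orthogonal Walsh--Hadamard matrix, with entries $\pm n^{-1/2}$ and columns $H_v$. Let $\mathcal S$ be the set of pairs $(\sigma,\tau)$ with
\begin{gather*}
\sigma\in\{\pm1\}^n,\qquad \tau\in([-R,R]\cap R^{-1}\mathbb Z)^n,\\
\|\tau-H\sigma\|_2\le\delta\sqrt n.
\end{gather*}
Let $g\in\mathbb R^n$ be standard Gaussian. (The pair $(g,Hg)$ also underlies the Forrelation problem \cite{Aaronson}.) Put $\sigma(g):=\sign(Hg)$, and let $\tau(g)$ be a grid vector nearest to $H\sigma(g)$ in each coordinate. Call $g$ \emph{good} if
\[
\|g\|_2\le2\sqrt n,\quad \|Hg\|_1\ge\tfrac34n,\quad \|Hg\|\le2\sqrt{\log n},
\]
and $\|z-\sat_Rz\|_2\le\delta\sqrt n/2$ for each $z\in\{g,Hg,H\sigma(g)\}$.

The first three conditions hold with probability tending to $1$, since $Hg$ is standard Gaussian and $\sqrt{2/\pi}>3/4$. Each coordinate of each of the three vectors $z$ has fourth moment at most $3$, so $\mathbb E\|z-\sat_Rz\|_2^2\le3n/R^2$. By Markov's inequality, the last conditions fail with total probability at most $36/(\delta R)^2=1/(8R)$. For large $n$, therefore,
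\begin{equation}
\Pr(g\text{ is not good})\le1/(4R).
\label{eq:good}
\end{equation}

Let $g$ be good. Then $(\sigma(g),\tau(g))\in\mathcal S$, because $1/R\le\delta/2$. For every $(\sigma,\tau)\in\mathcal S$, the Cauchy--Schwarz inequality gives $|\tau^\top\sat_Rg-\sigma^\top Hg|\le3\delta n$. Consequently,
\begin{align}
\tau^\top\sat_Rg-\sigma^\top\sat_R(Hg)&\le4\delta n\quad\text{on }\mathcal S,
\label{eq:complete}\\
\tau(g)^\top\sat_Rg&\ge0.72\,n.
\label{eq:sound}
\end{align}

\emph{Step 2: a sparse encoding.} We construct a multiple $M=n(\log n)^{O(1)}$ of $n$ and a map $v:\{1,\ldots,M\}\to\{1,\ldots,n\}$ with equal fibers. We also construct functions $f_j(a;y_j,r_j)$, $j\le M$, of a sign vector $a$ and two reals. Each $f_j$ is affine in $(y_j,r_j)$ with $O(1)$ coefficients and satisfies $f_j(a;0,0)\le0$. It reads a nonempty set $I_j$ of $O(1)$ entries of $a$, and each entry is read by $O(1)$ functions. Writing
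\[
\Theta(y,r):=\max_{(\sigma,\tau)\in\mathcal S}\frac1M\sum_j\bigl(\tau_{v(j)}y_j-\sigma_{v(j)}r_j\bigr),
\]
we require two properties.

(P1) For each $(\sigma,\tau)\in\mathcal S$, some $a$ satisfies $f_j(a;y_j,r_j)=\tau_{v(j)}y_j-\sigma_{v(j)}r_j$ identically, for all $j$.

(P2) For all $a$ and all $y,r\in[-R,R]^M$,
\[
\frac1M\sum_jf_j(a;y_j,r_j)\le\Theta(y,r)+\delta.
\]

Encode each pair $(\sigma_v,\tau_v)$ by $\ell=O(1)$ bits, so that every block of bits decodes to a pair. By the fast Walsh--Hadamard transform, membership in $\mathcal S$ has a circuit of size $n(\log n)^{O(1)}$. Apply (F2) with $\zeta=\delta/(4R^2\ell)$. Repeat the list until it has at least $n$ tests, and pad it with trivial tests to the next multiple $M$ of $n$. This at most halves $\varrho$, and we keep the symbol for the new value. Fix any $v$ with equal fibers and set
\[
f_j^0:=\tau_{v(j)}y_j-\sigma_{v(j)}r_j-\frac{4R^2}{\varrho}\,[\text{test }j\text{ fails}],
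\]
where $(\sigma,\tau)$ is decoded from the input bits and the bracket is an indicator.

The first two terms together have absolute value at most $2R^2$. If the input is within relative distance $\zeta$ of an accepted input, correcting it changes these terms for at most a fraction $\zeta\ell$ of the indices $j$. The average of the $f_j^0$ is then at most $\Theta+4R^2\zeta\ell=\Theta+\delta$. Otherwise, the average is at most $2R^2-4R^2\le\Theta$. Thus the $f_j^0$ satisfy (P2), and (P1) follows from (F2).

To bound the number of readers of each bit, we use the expander replacement of \cite{Papadimitriou}. Give each $f_j^0$ private copies of the bits it reads, and let $a$ list all copies as signs. Join the copies of each bit by a graph from (F1). Let $\Lambda_0=O(1)$ bound $|f_j^0|$ on $[-R,R]^2$. Assign each new edge to the owner of one of its endpoints. Obtain $f_j$ from $f_j^0$ by subtracting $2\Lambda_0/h$ for each assigned edge whose endpoints disagree.

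If $z$ copies differ from the majority values of their bits, the total penalty is at least $2\Lambda_0z$. Resetting those copies changes $\sum_jf_j^0$ by at most $2\Lambda_0z$. Hence (P2) is preserved, and consistent copies give (P1).

\emph{Step 3: the system.} Take an oriented graph from (F1) on $\{1,\ldots,M\}$. For edge values $p$, let $(\operatorname{div}p)_j$ be the net outflow at $j$. The state consists of the shift registers
\begin{align*}
y^{(0)+}&=0,&y^{(1)+}&=y^{(0)},&y^{(2)+}&=y^{(1)},\\
&&r^{(1)+}&=Ru',&r^{(2)+}&=r^{(1)},\\
p^+&=\bar p\,u'',&\omega^{(1)+}&=w,&\omega^{(2)+}&=\omega^{(1)}.
\end{align*}
Here $u=(u',u'')$ is the input. The disturbance $w$ has one entry in $[-1,1]$ for each entry of $a$, and $\bar p=O(1)$ is fixed in Step 4. The registers $y,r,\omega,p$ are constrained to have norms at most $R,R,1,\bar p$, respectively.

Let $\Lambda=O(1)$ be at least twice the maximum of all $|f_j|$ on $[-R,R]^2$, and define
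\[
F_j(y,r,\omega):=\max_a\Bigl[f_j(a;y_j,r_j)-\Lambda\sum_{l\in I_j}(1-a_l\omega_l)\Bigr].
\]
The remaining constraints are
\begin{equation}
F_j(y^{(2)},r^{(2)},\omega^{(2)})-(\operatorname{div}p)_j\le5\delta,\qquad j\le M.
\label{eq:check}
\end{equation}
Each is a list of $O(1)$ linear inequalities with $O(1)$ coefficients. The origin satisfies them with margin at least $5\delta$, so they can be normalized to $Cx\le\mathbf 1$ with $\|C\|=O(1)$.

Main agent $j$ holds the registers and inputs for $r_j$, for its private copies, and for its outgoing flow edges. Two main agents are adjacent if an expander edge from Step 2 or Step 3 joins them. Attach a path $j,j',j''$ to each main agent, where $j'$ is idle and $j''$ holds the registers $y_j$. Equalize dimensions with idle coordinates, which are reset to zero and constrained to $[-1,1]$.

Take the largest $n$ for which $3M\le N$, and attach a path of idle agents to reach $N$. Then $N=n(\log n)^{O(1)}$. The graph has bounded degree, each constraint involves agents at most three hops apart, and $A^3=0$. Thus Assumption~\ref{as:regular} holds with $F=0$ and an absolute constant $\Gamma_0$.

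\emph{Step 4: safe initial states.} Let $x(g)$ have $y^{(0)}_j=\sat_Rg_{v(j)}$ and all other coordinates zero. We show that $x(g)\in\mathcal X^\star(\mathcal W)$ for good $g$.

For $\|\omega\|\le1$, a mismatch between $a_l$ and $\sign\omega_l$ costs at least $\Lambda$. Hence $F_j(y,r,\omega)\le f_j(\sign\omega;y_j,r_j)$. By (P2), the average $\bar F$ of the $F_j$ is at most $5\delta$ whenever $\Theta(y,r)\le4\delta$. Moreover, $|F_j-\bar F|\le\Lambda_1$ for some $\Lambda_1=O(1)$. Put $\bar p:=\Lambda_1/h$. By (F1) and the max-flow min-cut theorem, some $p$ with $\|p\|\le\bar p$ satisfies $(\operatorname{div}p)_j=F_j-\bar F$ for all $j$.

The centralized controller sets $Ru_j'(0)=\sat_R(Hg)_{v(j)}$, and $u'(t)=0$ for $t\ge1$. Then $\Theta(y^{(1)},r^{(1)})\le4\delta$ at $t=1$ by \eqref{eq:complete}, and this quantity is zero at all other times. At every time, the controller reads $(y^{(1)},r^{(1)},\omega^{(1)})$ and uses $u''$ to load the corresponding flow. Thus \eqref{eq:check} holds for all time and all disturbances.

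\emph{Step 5: failure.} Choose $\varepsilon_0\le\delta$ with $\varepsilon_0\Lambda\max_j|I_j|\le\delta$. Let $\varepsilon\le\varepsilon_0$ and $\gamma:=1-\varepsilon$. Suppose that $(k,e)$ is $\varepsilon$-safe with $e\ge2\sqrt{(\log n)/n}$.

The vector $g^v:=g-(Hg)_vH_v$ is independent of $(Hg)_v$. Let $r_j(g)$ be the value $Ru_j'(0)$ chosen by main agent $j$ when its estimates agree with $\gamma x(g^{v(j)})$. By independence, the random variable
\[
V(g):=\frac1M\sum_j\sigma(g)_{v(j)}\,r_j(g)
\]
has mean zero. Also $|V(g)|\le R$.

Let $g$ be good and take $x(0)=\gamma x(g)$. Then $\|g-g^v\|\le2\sqrt{(\log n)/n}\le e$. No register $y$ lies within one hop of a main agent. Hence these estimates, together with exact estimates for the other agents and at later times, form a $(k,e)$-observation.

Choose $a$ from (P1) for $(\sigma(g),\tau(g))$, and apply the disturbance $w(0)=\gamma a$. At $t=2$, bound each $F_j$ in \eqref{eq:check} from below by using this $a$, and average over $j$. The flows cancel, and we obtain
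\[
\frac\gamma n\,\tau(g)^\top\sat_Rg-V(g)-\delta\le5\delta.
\]
By \eqref{eq:sound}, $V(g)\ge0.99\cdot0.72-0.06>1/2$ for every good $g$. With \eqref{eq:good}, this gives $\mathbb EV\ge\frac12\cdot\frac34-\frac14>0$, a contradiction. Therefore $e<2\sqrt{(\log n)/n}\le(\log N)^{c_3}/\sqrt N$ for an absolute constant $c_3$.
\hfill$\blacksquare$

\end{document}
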